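\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}

\title{A short proof of the error bound for the extended vertical LCP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $M$ runs over the rowwise convex combinations of matrices
$A_0,\ldots,A_k$, the vector $Mz$ runs over the box
\[
\Big\{v:\ \min_{0\le j\le k}A_jz\le v\le\max_{0\le j\le k}A_jz\Big\}.
\]
From this one observation we derive, in a few lines, the error bound of Wu
and Wang [arXiv:2202.13036] for the extended vertical LCP under the row
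$\cW$-property. The proof starts from the definition of that property and
uses no generalized gradients, determinant criteria or row rearrangements.
We also prove the existence of the solution, which they quote, without
degree theory. As a supplement, we show that their constant is optimal and
equals that of Zhang, Chen and Xiu, which answers the question at the end of
their paper.
\end{abstract}

\section{Introduction}

Let $k\ge1$, $\bA=(A_0,\ldots,A_k)$ and $\bq=(q_0,\ldots,q_k)$, with
$A_j\in\R^{n\times n}$ and $q_j\in\R^n$. The extended vertical linear
complementarity problem, EVLCP$(\bA,\bq)$, is the equation
\begin{equation}\label{eq:problem}
r(x):=\min\{A_0x+q_0,\ldots,A_kx+q_k\}=0,\qquad x\in\R^n,
\end{equation}
with the minimum taken in each component. The choice $A_0=I$, $q_0=0$ gives
the vertical LCP of Cottle and Dantzig \cite{CD}, and the further choice
$k=1$ gives the standard LCP. Discrete Bellman equations also have this
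form. We say that $\bA$ has the \emph{row $\cW$-property} if
\begin{equation}\label{eq:W}
\min_j A_jz\le0\le\max_j A_jz\quad\Longrightarrow\quad z=0.
\end{equation}

An error bound estimates the distance from a point $x$ to the solution $x^*$
in terms of the residual $r(x)$. For the standard LCP with a $P$-matrix
$A_1$, Chen and Xiang \cite{CX} sharpened a bound of Mathias and Pang
\cite{MP} to
\[
\|x-x^*\|_p\le\max_{d\in[0,1]^n}\|(I-D+DA_1)^{-1}\|_p\,\|r(x)\|_p,
\qquad D=\operatorname{diag}(d).
\]
Zhang, Chen and Xiu \cite{ZCX} extended this to \eqref{eq:problem}. A
\emph{row rearrangement} $\bA'=(A'_0,\ldots,A'_k)$ of $\bA$ is obtained by
permuting the $i$th rows among the blocks, separately for each $i$. Under
\eqref{eq:W}, their bound is $\|x-x^*\|\le\alpha(\bA)\|r(x)\|$, where
\begin{equation}\label{eq:alpha}
\alpha(\bA)=\max_{\bA'}\ \max_{j<l}\ \max_{d\in[0,1]^n}
\|((I-D)A'_j+DA'_l)^{-1}\|.
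\end{equation}
Wu and Wang \cite{WW} worked instead with the set
\[
\cM=\Big\{\sum_{j=0}^kD_jA_j:\ D_j\text{ diagonal},\ D_j\ge0,\
\sum_{j=0}^kD_j=I\Big\}.
\]
Their main result \cite[Theorem 3.1]{WW} states that, under \eqref{eq:W},
every $x\in\R^n$ satisfies
\begin{equation}\label{eq:main}
\|x-x^*\|\le\gamma(\bA)\,\|r(x)\|,\qquad
\gamma(\bA):=\max_{M\in\cM}\|M^{-1}\|.
\end{equation}
On numerical evidence, they asked for a proof that
$\gamma(\bA)=\alpha(\bA)$.

Our purpose is to prove \eqref{eq:main} directly from \eqref{eq:W}, with the
same constant and for every norm. The point is that the hypothesis and the
residual are governed by the same box, the one with corners $\min_jA_jz$ and
$\max_jA_jz$. Condition \eqref{eq:W} says that this box misses the origin
when $z\ne0$, while $r(y+z)-r(y)$ always lies in it.

Section 2 recalls what the earlier proofs require. Section 3 gives the new
proof, which consists of Lemma \ref{lem:box} and Theorem \ref{thm:main}, and
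then treats the existence of $x^*$ and the value of the constant. Section 4
works out two examples, and Section 5 concludes.

Throughout, $i$ ranges over $\{1,\ldots,n\}$ and $j$ over $\{0,\ldots,k\}$.
Inequalities, minima and maxima of vectors are componentwise. The symbol
$\|\cdot\|$ denotes an arbitrary norm on $\R^n$ and the matrix norm it
induces. The set $\cM$ is compact and convex, being a linear image of a
product of simplices.

\section{Old proofs}

Nothing in this section is used in our proofs. The argument of \cite{WW},
whose lemmas reappear in \cite{WLW}, rests on three outside results.
\begin{enumerate}
\item[(a)] The mean value theorem for Lipschitz functions, in terms of the
generalized gradient \cite[Theorem 2.3.7]{ClarkeBook}, is applied to the
minimum function. It gives $r(x)=M(x-x^*)$ for some $M\in\cM$.
\item[(b)] A theorem of Sznajder and Gowda \cite{SG} makes $M$ invertible.
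It says that \eqref{eq:W} holds exactly when $\det\sum_jX_jA_j\neq0$ for all
nonnegative diagonal matrices $X_j$ whose sum has a positive diagonal.
\item[(c)] The existence and uniqueness of $x^*$ come from the
degree-theoretic study of Gowda and Sznajder \cite{GS}.
\end{enumerate}
One can also deduce \eqref{eq:main} from \cite{ZCX}, because each matrix
inverted in \eqref{eq:alpha} belongs to $\cM$. That route passes through a
further characterization of the row $\cW$-property and a specially chosen
row rearrangement.

We keep the idea, which goes back to \cite{CX}, of writing the residual as a
matrix times the error. The simplification is that a single fact about
intervals replaces both (a) and (b), with no reduction to the case of two
blocks. The resulting identity then yields (c) as well.

\section{New proof}

For $z\in\R^n$, put $\ell(z)=\min_jA_jz$ and $u(z)=\max_jA_jz$.

\begin{lemma}\label{lem:box}
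For every $z\in\R^n$,
\[
\{Mz:\ M\in\cM\}=\{v\in\R^n:\ \ell(z)\le v\le u(z)\}.
\]
\end{lemma}

\begin{proof}
The component $(Mz)_i=\sum_j(D_j)_{ii}(A_jz)_i$ is an arbitrary convex
combination of the real numbers $(A_jz)_i$, so it ranges over the interval
$[\ell_i(z),u_i(z)]$. The weights for different $i$ are chosen
independently.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\bA$ have the row $\cW$-property. Then every $M\in\cM$ is nonsingular,
the maximum $\gamma(\bA)$ exists, and for every $\bq$,
\begin{equation}\label{eq:two}
\|x-y\|\le\gamma(\bA)\,\|r(x)-r(y)\|\qquad(x,y\in\R^n).
\end{equation}
In particular, \eqref{eq:main} holds when $r(x^*)=0$.
\end{theorem}

\begin{proof}
If $M\in\cM$ and $Mz=0$, then $\ell(z)\le0\le u(z)$ by Lemma \ref{lem:box},
so $z=0$ by \eqref{eq:W}. Thus $M$ is nonsingular, and $\gamma(\bA)$ exists
because $\cM$ is compact.

Now let $z=x-y$. For every $j$,
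\[
(A_jy+q_j)+\ell(z)\ \le\ A_jx+q_j\ \le\ (A_jy+q_j)+u(z).
\]
Taking the minimum over $j$ gives $\ell(z)\le r(x)-r(y)\le u(z)$. By Lemma
\ref{lem:box} again,
\begin{equation}\label{eq:secant}
r(x)-r(y)=M(x-y)\quad\text{for some }M\in\cM.
\end{equation}
Multiply by $M^{-1}$ and take norms.
\end{proof}

This completes the proof of the theorem of Wu and Wang, in which the
solution $x^*$ is taken as given. Their lower estimate
$\|r(x)\|\le\max_{M\in\cM}\|M\|\,\|x-x^*\|$ also follows from
\eqref{eq:secant}.

\begin{remark}
Both steps have classical models. Lemma \ref{lem:box} is the row-by-row
reasoning behind the Oettli--Prager theorem for interval matrices \cite{OP};
see \cite{JT} for rowwise convex combinations of two matrices. Passing a
two-sided inequality through a monotone map that commutes with adding
constants is a standard device in dynamic programming \cite{Blackwell}.
\end{remark}

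So that the result depends on no quoted theorem, we next prove that $x^*$
exists. The statement is due to Gowda and Sznajder \cite{GS}. The ideas of
minimizing the residual and of separating a convex set from the origin are
borrowed from Clarke's proof of his inverse function theorem \cite{Clarke}.
Here \eqref{eq:secant} takes the place of the nonsmooth calculus.

\begin{theorem}\label{thm:exist}
If $\bA$ has the row $\cW$-property, then \eqref{eq:problem} has exactly one
solution for every $\bq$.
\end{theorem}

\begin{proof}
Uniqueness follows from \eqref{eq:two}. For existence, use the Euclidean
norm. By \eqref{eq:two} with $y=0$, the continuous function $\|r(x)\|$ tends
to infinity with $\|x\|$, so it has a minimizer $x^*$. Put $v=r(x^*)$, and
let $h$ be the point nearest the origin in the compact convex set
$\{M^Tv:M\in\cM\}$. Then $(M^Tv-h)^Th\ge0$, that is, $v^TMh\ge\|h\|^2$, for
all $M\in\cM$.

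For $t>0$, \eqref{eq:secant} gives $r(x^*-th)=v-tM_th$ with $M_t\in\cM$.
Hence
\[
0\le\|v-tM_th\|^2-\|v\|^2\le-2t\|h\|^2+t^2\max_{M\in\cM}\|Mh\|^2.
\]
Dividing by $t$ and letting $t\to0$ gives $h=0$. So $M^Tv=0$ for some
$M\in\cM$, and $v=0$ because $M$ is nonsingular.
\end{proof}

\begin{remark}
We used only two properties of the minimum: it is nondecreasing in each
argument, and adding $c$ to all arguments adds $c$ to its value.
(Continuity of $r$ follows from \eqref{eq:secant}.) Theorems \ref{thm:main}
and \ref{thm:exist} therefore remain true, with the same constant, if the
minimum in each row is replaced by any function $\R^{k+1}\to\R$ with these
properties. Medians and nested minima and maxima are examples.
\end{remark}

The last result is not needed for \eqref{eq:main}; it answers the question
raised in \cite{WW}. For $\sigma\in\{0,\ldots,k\}^n$, let $R_\sigma\in\cM$
be the \emph{row representative} whose $i$th row is the $i$th row of
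$A_{\sigma_i}$.

\begin{theorem}\label{thm:const}
If $\bA$ has the row $\cW$-property, then
\begin{equation}\label{eq:const}
\gamma(\bA)=\alpha(\bA)=\max_\sigma\|R_\sigma^{-1}\|.
\end{equation}
Moreover, equality holds in \eqref{eq:main} for some $\bq$ and some
$x\ne x^*$.
\end{theorem}

\begin{proof}
Let $M=\sum_jD_jA_j\in\cM$ and $w_\sigma=\prod_i(D_{\sigma_i})_{ii}\ge0$. If
a function $f$ of a matrix is affine in each row separately, then expanding
one row at a time gives $f(M)=\sum_\sigma w_\sigma f(R_\sigma)$. This
applies to the determinant and to each entry of the adjugate. Therefore
\[
M^{-1}=\frac{\operatorname{adj}M}{\det M}
=\sum_\sigma\theta_\sigma R_\sigma^{-1},\qquad
\theta_\sigma=\frac{w_\sigma\det R_\sigma}{\det M},\qquad
\sum_\sigma\theta_\sigma=1.
\]
The determinant has no zero on the convex set $\cM$, so it has constant sign
there, and $\theta_\sigma\ge0$. Hence
$\gamma(\bA)\le\max_\sigma\|R_\sigma^{-1}\|$. The matrices inverted in
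\eqref{eq:alpha} lie in $\cM$ and include every $R_\sigma$: take
$A'_0=R_\sigma$, $j=0$ and $D=0$. So
$\max_\sigma\|R_\sigma^{-1}\|\le\alpha(\bA)\le\gamma(\bA)$, which proves
\eqref{eq:const}.

Choose $\sigma$ and a unit vector $v$ with $\|R_\sigma^{-1}v\|=\gamma(\bA)$.
Set $(q_j)_i=0$ if $j=\sigma_i$, and $(q_j)_i=1$ otherwise. Then $x^*=0$,
and $r(x)=R_\sigma x$ near the origin. For small $t>0$, the point
$x=tR_\sigma^{-1}v$ gives equality in \eqref{eq:main}.
\end{proof}

\begin{remark}
For $k=1$ and the norm $\|\cdot\|_\infty$, Dussault and Gilbert \cite{DG}
proved that $\gamma(\bA)$ is attained at a row representative. Zamani and
Hlad\'{\i}k \cite[Proposition 2.3]{ZH} proved the corresponding statement
for absolute value equations and scaled $p$-norms, using the
Sherman--Morrison formula. Related reductions to finitely many inverses are
classical for interval matrices \cite{Rohn}. Theorem \ref{thm:const} covers
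every $k$ and every norm.
\end{remark}

\section{Numerical examples}

We revisit two examples of \cite{WW} in the norm $\|\cdot\|_\infty$. In
both, each $M\in\cM$ has the form
\[
M=\begin{bmatrix}a&b\\-c&1\end{bmatrix},\qquad a\ge1,\quad b,c\ge0.
\]
Such a matrix is nonsingular, so \eqref{eq:W} holds by Lemma \ref{lem:box},
and
\begin{equation}\label{eq:ex}
\|M^{-1}\|_\infty=\frac{\max\{1+b,\,a+c\}}{a+bc}.
\end{equation}

\begin{example}[{\cite[Example 4.2]{WW}}]
Let
\[
A_0=\begin{bmatrix}1&1\\-1&1\end{bmatrix},\quad
A_1=\begin{bmatrix}1&0\\-2&1\end{bmatrix},\quad
A_2=\begin{bmatrix}2&1\\0&1\end{bmatrix}.
\]
At the nine row representatives, \eqref{eq:ex} takes the values
\[
\begin{array}{c|ccc}
(a,b)&c=1&c=2&c=0\\\hline
(1,1)&1&1&2\\
(1,0)&2&3&1\\
(2,1)&1&1&1
\end{array}
\]
so $\gamma(\bA)=\alpha(\bA)=3$. For $q_0=q_2=(1,1)^T$ and $q_1=0$, the
solution is $x^*=0$. The point $x=(1,3)^T$ has $r(x)=(1,1)^T$ and attains
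the bound.
\end{example}

\begin{example}[{\cite[Example 4.3]{WW}}]
Keep $A_0$ and $A_1$, and let
\[
A_2=\begin{bmatrix}4&1\\0&1\end{bmatrix},\quad
A_3=\begin{bmatrix}2&0\\-3&1\end{bmatrix}.
\]
Here $b\le1$ and $c\le3$, so \eqref{eq:ex} is at most $(a+3)/a\le4$. The
representative with the first row of $A_1$ and the second row of $A_3$ gives
$4$. Hence $\gamma(\bA)=\alpha(\bA)=4$. The four blocks themselves give only
$1$, $3$, $1$ and $5/2$, so the mixed representatives in \eqref{eq:const}
are needed.
\end{example}

\section{Conclusion}

The set $\{Mz:M\in\cM\}$ is a box. It contains $r(y+z)-r(y)$, and under the
row $\cW$-property it contains the origin only when $z=0$. These facts prove
the error bound of Wu and Wang, and a short minimization argument then
supplies the solution. The constant equals that of Zhang, Chen and Xiu, is
attained at a row representative, and is the smallest one valid for all
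$\bq$.

\end{document}
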